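# Energy Barriers in Constrained Max-Min Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained max-min multi-objective reinforcement learning (MORL) can be solved by learning the reward weights of an entropy-regularized policy. The Hessian of the resulting dual objective is a covariance matrix of that policy. We ask how large this covariance is at the learned weights when the entropy coefficient $\beta$ is small and the horizon $H$ is long, and what it implies for a single episode. For generic communicating problems we determine the exact exponents. Fairness can force the policy to alternate among disconnected behaviors, separated by barriers $B_1\ge B_2\ge\cdots$ that a sequence of linear programs computes. When $\beta\log H$ stays above $B_1$, the Hessian eigenvalues along the active weights are $e^{(B_j+o(1))/\beta}$. When it stays below $B_1$, the policy is asymptotically optimal in expectation, yet its episodes miss their targets by a constant. If $B_1>0$, the best choice of $\beta$ gives an expected miss of $H^{-G/(B_1+2G)+o(1)}$, where $G$ comes from the same programs. Over all unconstrained problems of diameter $D$, the worst case is of order $D\log|\mathcal A|/\log H$.

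## 1 Introduction

In multi-objective reinforcement learning (MORL), an agent collects a vector of rewards and the designer decides how its components are traded off. The max-min criterion asks for the policy whose worst expected return is largest. It is a standard model of fairness, for instance among the roads of an intersection, and it is often combined with constraints on energy or emissions.

Park et al. (2026) solve this constrained problem by adding an entropy bonus with coefficient $\beta$ and minimizing a convex function $\mathcal L$ of the reward weights. The bonus costs $O(\beta)$ in expected return, which favors small $\beta$. They also show that the Hessian of $\mathcal L$ is $1/\beta$ times a covariance of action values. Their convergence rate uses two bounds on this matrix: an upper bound that grows with the horizon, and a lower bound obtained by compactness.

However, a covariance also measures how far an episode can fall from the average. This suggests a question.

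*How large is the Hessian at the learned weights, and how small can $\beta$ be before fairness in expectation stops describing the episodes?*

Consider a traffic light that starts green for one of two roads, chosen uniformly. Holding the light pays 1 to that road, and switching wastes a step. The optimal weights are $(\frac12,\frac12)$, and the regularized policy switches with probability $1/(1+e^{1/(2\beta)})$. With $\beta=0.05$ and discount $0.99$, it switches once in about 22,000 steps, while the effective horizon is 100. Each road expects half of the green time, but in most episodes one road gets almost none. For a single fixed reward, such a tie between two behaviors would be a coincidence. Max-min weights create the tie, and they restore it when the rewards are perturbed.

The general case does not follow from classical metastability theory, which takes the exponents of the transition probabilities as given. Here these exponents depend on the limit of the soft value function, and the average-reward Bellman equation does not determine that limit when behaviors are tied. We identify the rule that selects it. This leads to three contributions.

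- We show that the zero-temperature limit is the unique *balanced* solution of the limiting dual program, and we compute it with at most $|\mathcal S||\mathcal A|$ linear programs.
- We determine the exponential order of every Hessian eigenvalue along the active weights, and hence the local conditioning of projected gradient descent.
- We locate the temperature at which episodes stop being fair. We find the exact decay exponent above it, and a worst-case rate whose constant is sharp as $|\mathcal A|\to\infty$.

## 2 Background

Let $\langle\mathcal S,\mathcal A,T,\mu_0,r,\gamma\rangle$ be a finite multi-objective MDP (MOMDP) with rewards $r^{(i)}\in[0,1]$. The first $K$ rewards are objectives, and the last $L$ are constrained by thresholds $C^{(l)}$. We write $e=(s,a)$ for a pair, $(Th)(e)=\sum_{s'}T(s'|e)h(s')$, and $H=1/(1-\gamma)$. The MOMDP is communicating with diameter at most $D\ge1$: for each state, some deterministic stationary *travel policy* reaches it from everywhere in expected time at most $D$.

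The empirical occupancy of an episode and its mean are
$$\hat d(e)=\frac1H\sum_{t\ge0}\gamma^t\,\mathbf 1\{(s_t,a_t)=e\},\qquad d=\mathbb E\,\hat d .$$
The same letters denote their state marginals. Let $J_i=\langle r^{(i)},d\rangle$, and let $J^*$ be the maximum of $\min_{k\le K}J_k$ over policies with $J_{K+l}\ge C^{(l)}$ for all $l$. The *shortfall* of a distribution $y$ is
$$\mathrm{sh}(y)=\max\Big\{0,\ \max_{k\le K}\big(J^*-\langle r^{(k)},y\rangle\big),\ \max_{l\le L}\big(C^{(l)}-\langle r^{(K+l)},y\rangle\big)\Big\}.$$
The *episode shortfall* of a policy is $\mathrm{Sh}(\pi)=\mathbb E\,\mathrm{sh}(\hat d)$. By convexity, $\mathrm{Sh}(\pi)\ge\mathrm{sh}(d)$.

For $z\in\mathbb R^{K+L}$ put $r_z=\sum_iz_ir^{(i)}$. We write $r_{u,w}$ when $z=(w,u)$, with $w$ a probability vector and $u\ge0$. The soft value $v$ and the soft policy are defined by
$$v(s)=\beta\log\sum_ae^{(r_{u,w}+\gamma Tv)(s,a)/\beta},\qquad \pi(a|s)=e^{-\Delta_\beta(s,a)/\beta},\qquad \Delta_\beta=v-\gamma Tv-r_{u,w}\ge0. \tag{1}$$
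The number $\langle\mu_0,v\rangle/H$ is the maximum over policies of $\langle r_{u,w},d\rangle$ plus $\beta$ times the mean action entropy. Let $\mathcal L(u,w)=\langle\mu_0,v\rangle/H-\langle u,C\rangle$.

We use two consequences of Park et al. (2026, Propositions 3.1, 3.2, 3.5 and Theorem 3.3), rescaled by $1/H$.

**(P1)** If the constraints are strictly feasible, then at any minimizer of $\mathcal L$ the policy (1) solves the regularized problem. We call it $\pi_\beta$. It is feasible, $w$ is supported on the objectives with least $J_k$, $u$ is supported on the tight constraints, and $\mathrm{sh}(d)\le\beta\log|\mathcal A|$.

**(P2)** If $A_z$ is the advantage function of the policy (1) for the reward $r_z$, without entropy, then
$$z^\top\nabla^2\mathcal L\,z=\frac1\beta\sum_ed(e)A_z(e)^2. \tag{2}$$

Unless stated otherwise, $u,w,v,d$ belong to $\pi_\beta$ from now on.

## 3 Constrained Max-Min MORL at Low Temperature

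### 3.1 Theoretical Foundation

We fix everything except $\beta$ and $\gamma$, and consider limits in which
$$\beta\to0,\qquad H\to\infty,\qquad \beta\log H\to b\in[0,\infty]. \tag{3}$$
Let $\mathcal X$ be the set of distributions $x$ on pairs that are invariant, meaning $x(s')=\sum_ex(e)T(s'|e)$ for all $s'$. The limiting linear program is
$$J^*_\infty=\max_{x\in\mathcal X}\Big\{\min_{k\le K}\langle r^{(k)},x\rangle\ :\ \langle r^{(K+l)},x\rangle\ge C^{(l)}\ \ \forall l\Big\}. \tag{4}$$
Its dual minimizes $g-\langle u,C\rangle$ over weights $(u,w)$, scalars $g$ and state functions $h$ with $g+h-Th-r_{u,w}\ge0$.

*Assumption.* Some $x\in\mathcal X$ satisfies the $L$ constraints strictly, and (4) has a unique solution $x^*$ and unique optimal weights $(u^*,w^*)$.

Uniqueness holds for Lebesgue-almost every strictly feasible reward function (Appendix A). We do not assume that $h$ is unique. The Assumption is in force everywhere except in Theorem 3.7.

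A pair $e=(s,a)$ labels an *arc* $s\to s'$ whenever $T(s'|e)>0$. A nonempty set $E$ of pairs is *recurrent* if each of its arcs lies on a directed cycle of its arcs. Equivalently, $E$ is the support of some $x\in\mathcal X$. Its states $\mathcal S(E)$ then split into closed, strongly connected *classes*. Let $E_0=\operatorname{supp}x^*$ and $\mathcal S_0=\mathcal S(E_0)$. We call the classes of $E_0$ *phases* and denote their number by $m$.

Put $r_*=r_{u^*,w^*}$ and $g_*=\langle r_*,x^*\rangle$. The optimal dual solutions correspond to the *gap functions*
$$\mathcal D=\{\Delta=g_*+h-Th-r_*\ :\ h\in\mathbb R^{\mathcal S},\ \Delta\ge0\}.$$
All of them vanish on $E_0$. Give each arc labelled $e$ the cost $\Delta(e)$. The *level* $\ell_\Delta(s)$ is the least cost of a path from $\mathcal S_0$ to $s$, and $\ell_\Delta(s,a)=\ell_\Delta(s)+\Delta(s,a)$.

We call $\Delta$ **balanced** if $\{e:\ell_\Delta(e)\le t\}$ is recurrent for every $t\ge0$. Informally, a pair of level $t$ carries flow $e^{-t/\beta}$, and balance says that flow can be conserved at every order of magnitude.

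**Proposition 3.1.** *Exactly one $\Delta^*\in\mathcal D$ is balanced.* (Proof in Appendix B.)

Write $\ell=\ell_{\Delta^*}$ and $E_t=\{e:\ell(e)\le t\}$. At $t=0$ this agrees with the earlier $E_0$. Every class of $E_t$ contains a phase, so classes only merge as $t$ grows. Define the *barriers* and the *first level* by
$$B_j=\min\{t\ge0:E_t\text{ has at most }j\text{ classes}\},\qquad G=\min_{e\notin E_0}\ell(e),$$
with $\min\emptyset=\infty$. If $m\ge2$, then $B_1\ge\dots\ge B_{m-1}\ge G>0$. For $j\ge m$ we have $B_j=0$. Appendix B also shows that $B_1\le Dg_*$.

**Theorem 3.2.** *Under (3), every pair $e$ satisfies*
$$d(e)=e^{-(\ell(e)+o(1))/\beta}\ \text{ if }\ell(e)<b,\qquad d(e)\le e^{-(b+o(1))/\beta}\ \text{ if }\ell(e)=b,\qquad d(e)=O(1/H)\ \text{ if }\ell(e)>b.$$
*If $b=\infty$, then also $-\beta\log\pi_\beta\to\Delta^*$.* (Proof in Appendix B.)

We now turn to the Hessian. Let $\mathcal I\subseteq\{1,\dots,K+L\}$ be the support of $(w^*,u^*)$. Under (3), the minimizer of $\mathcal L$ eventually has the same support. The tangent space of that face is
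$$Z=\Big\{z\in\mathbb R^{K+L}: z_i=0\ \ \forall i\notin\mathcal I,\ \ \sum_{k\le K}z_k=0\Big\}.$$
Its dimension is $p=|\mathcal I|-1$, and $p\ge m-1$ by Appendix A. In particular, a single unconstrained objective has only one phase.

**Theorem 3.3.** *Assume (3) with $b>B_1$. Let $\lambda_1\ge\dots\ge\lambda_p$ be the eigenvalues of the form $\nabla^2\mathcal L$ on $Z$ at the minimizer. Then*
$$\beta\log\lambda_j\ \longrightarrow\ B_j\qquad(j=1,\dots,p).$$
(Proof in Appendix C.)

Thus exactly $m-1$ eigenvalues are exponentially large, one for each merger of phases.

### 3.2 Algorithm and Convergence Analysis

The levels can be computed in increasing order, without solving any regularized problem.

**Algorithm 1 (Barrier computation).** Set $E=E_0$, $\bar\Delta=0$ on $E$, and $\bar\ell=0$ on $\mathcal S_0$. While $E\ne\mathcal S\times\mathcal A$, repeat the following steps.

1. Let $\partial E=\{(s,a)\notin E:s\in\mathcal S(E)\}$.
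2. Maximize $t$ over $\Delta\in\mathcal D$, subject to $\Delta=\bar\Delta$ on $E$ and $\bar\ell(s)+\Delta(s,a)\ge t$ on $\partial E$. Take any optimum $(t,\Delta)$.
3. Let $F$ consist of $E$, the pairs of $\partial E$ whose inequality is tight, and the pairs $(s,a)$ with $s\notin\mathcal S(E)$ and $\Delta(s,a)=0$.
4. Replace $E$ by the largest recurrent subset of $F$. It is found by repeatedly deleting pairs that have an arc on no cycle.
5. Set $\bar\Delta=\Delta$ on $E$ and $\bar\ell=t$ on the new states. Output $(t,E)$.

**Proposition 3.4.** *Algorithm 1 outputs $(t,E_t)$ for each positive level $t$, in increasing order. Given the solution of (4), it therefore finds $\Delta^*$, $G$ and all $B_j$ with at most $|\mathcal S||\mathcal A|$ linear programs.* (Proof in Appendix D.)

The barriers determine the local behavior of the weight update of Park et al. (2026).

**Corollary 3.5.** *In the setting of Theorem 3.3 with $p\ge1$, linearize exact projected gradient descent on the optimal face at the minimizer. The largest step size with spectral radius at most one is $e^{-(B_1+o(1))/\beta}$. The smallest spectral radius over all step sizes is $1-e^{-(B_1-B_p+o(1))/\beta}$.* (Proof in Appendix D.)

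### 3.3 Fairness Within an Episode

Lowering $\beta$ makes wasteful actions rarer, but it also makes changes of phase rarer. The next theorem gives the exact trade-off. Let
$$\theta(b)=\min\Big\{\frac Gb,\ \frac12\Big(1-\frac{B_1}b\Big)\Big\}.$$

**Theorem 3.6.** *Suppose $m\ge2$.*

1. *Under (3) with $b<B_1$, we have $\mathrm{sh}(d)\to0$ but $\liminf\mathrm{Sh}(\pi_\beta)>0$.*
2. *Under (3) with $B_1\le b<\infty$, we have $\mathrm{Sh}(\pi_\beta)=H^{-\theta(b)+o(1)}$.*
3. *As $H\to\infty$,*
$$\inf_{\beta>0}\mathrm{Sh}(\pi_\beta)=H^{-G/(B_1+2G)+o(1)},$$
*and $\beta=(B_1+2G)/\log H$ attains this exponent.*

*If $m=1$, then $\mathrm{Sh}(\pi_\beta)\le H^{-\theta(b)+o(1)}$ under (3) for every $0<b<\infty$.* (Proof in Appendix E.)

So $B_1/\log H$ is a sharp critical temperature. With one phase the rate $H^{-1/2+o(1)}$ is available. With several phases the best exponent is at most $1/3$, and it can be arbitrarily small. Uniformly over instances, no polynomial rate remains.

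**Theorem 3.7.** *Fix integers $K\ge2$, $n\ge3$ and $D\ge1$, and let $L=0$. Let $W(H)$ be the supremum of $\inf_\beta\mathrm{Sh}(\pi_\beta)$ over all finite MOMDPs with horizon $H$, $n$ actions and diameter at most $D$. As $H\to\infty$,*
$$(c_n-o(1))\frac D{\log H}\le W(H)\le(\log n+o(1))\frac D{\log H},\qquad c_n=\max_{x>0}\frac{x(n-2)}{e^x+n-2}.$$
*Moreover, $c_n/\log n\to1$ as $n\to\infty$.* (Proof in Appendix F.)

## 4 Related Work

**Max-min and constrained RL.** The entropy-regularized dual approach is due to Park et al. (2024) for the max-min criterion, and to Park et al. (2026) for its constrained version. Dual descent with a soft planner is analyzed for constrained MDPs by Ying et al. (2022) and Lu et al. (2026). These works concern expected returns. We know of no earlier determination of the low-temperature Hessian spectrum at the optimum.

**Vanishing regularization.** Exponentially small bias is known for entropic linear programs (Cominetti and San Martín, 1994; Weed, 2018), and for MDPs with one reward and a fixed discount (Müller and Cayci, 2024). Our $G$ is the analogous exponent, while the barriers come from the later levels.

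Proposition 3.1 has two close precedents. Cominetti and San Martín (1994) identify the limiting dual solution through nested linear programs. Their penalty is separable, so the exponent of a variable is its own reduced cost. Action entropy makes it a sum along a path. Schneider and Schneider (1991) show that a strongly connected weighted digraph has a unique max-balancing, and our definition and uniqueness argument adapt this idea to path levels and stochastic transitions. For deterministic transitions and fixed weights, the related selection problem concerns Perron eigenvectors (Akian et al., 1998).

**Metastability.** Hierarchies of exponential time scales go back to Freidlin and Wentzell (1984), and critical temperatures of the form $B/\log t$ appear in Hajek (1988). We borrow path-based Poincaré inequalities from Holley and Stroock (1988), and the sector bound by cycle decomposition from the theory of nonreversible chains (Komorowski et al., 2012). In that literature the landscape is an input. Here it must first be identified.

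**Single trajectories.** Expected and realized objectives are known to differ (Brázdil et al., 2014; Mutti et al., 2023). Santos et al. (2025) bound the mismatch for a given policy in terms of return variances and the number of trials. Cheung (2019) and Klaška et al. (2024) design policies with memory to control it, and our instance in Appendix F is a variant of Cheung's example with distant rewarding loops. Theorems 3.6 and 3.7 determine the shortfall of the policy that the regularized method itself returns.

## 5 Examples

The examples below are solved exactly. In each, $w^*$ is uniform and $x^*$ is uniform on the best self-loops. We pad action sets by duplicating moves.

**Two roads.** Return to the traffic light, and add at each state a second self-loop that pays $1-2\delta$ to the green road, with $0<\delta\le\frac12$. The balanced gaps are $\delta$ for this loop and $\frac12$ for a switch. Hence $G=\delta$ and $B_1=\frac12$. The best exponent is $2\delta/(1+4\delta)$, which takes every value in $(0,\frac13]$. An inferior action that the unregularized optimum never uses can thus make the rate arbitrarily slow.

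**Unreliable switches.** In the original traffic light, let a switch from state $i$ succeed with probability $q_i>0$ and pay $\frac12-a_i$ to both roads, with $0<a_i\le\frac12$. The two gaps are $a_1+q_1\eta$ and $a_2-q_2\eta$, where $\eta=h(1)-h(2)$. Balance makes them equal, so $B_1=(q_2a_1+q_1a_2)/(q_1+q_2)$.

**Three roads.** Let the loop at state $i\in\{1,2,3\}$ pay 1 to objective $i$. A move of cost $c\in(0,\frac13]$ pays $\frac13-c$ to every objective. The moves $1\to2$ and $2\to1$ cost $a$, the move $2\to3$ costs $a'$, and $3\to1$ costs $a''$, with $2a<a'+a''$. Then $B_2=G=a$ and $B_1=(a'+a'')/2$. By Corollary 3.5, three states already give a local condition number that is exponential in $1/\beta$.

## 6 Conclusion

At low temperature, constrained max-min MORL is governed by one balanced gap function. Its barriers give the Hessian spectrum of the dual objective, the stable step size, and the temperature below which episodes are unfair. When the optimum has several phases, $\beta$ should decrease only logarithmically with the horizon. Appendix G discusses what remains open.

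## Appendix A: Properties of the Limiting Program

Outside Appendix F, implied constants and constants $c>0$ depend only on the fixed instance. We assume $\gamma\ge\frac12$ and write $\operatorname{osc}f=\max f-\min f$.

**Genericity.** Add a common function to the $K$ objective rewards. The value of (4) is convex in this function, and every primal optimum is a subgradient. Now add a separate constant to each of the $K+L$ rewards instead. The value is concave in these constants and finite near strictly feasible points, and every optimal weight vector is a supergradient. Almost-everywhere differentiability and Fubini's theorem give both uniqueness claims.

**Complementarity.** A solvable linear program has a strictly complementary optimal pair (Goldman and Tucker, 1956). Hence some gap function is positive outside $E_0$, and $\mathcal I$ is exactly the set of objectives and constraints that are tight at $x^*$. For $x\in\mathcal X$, the number $\langle\Delta,x\rangle=g_*-\langle r_*,x\rangle$ is the same for all $\Delta\in\mathcal D$. This proves the first two facts below.

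**(F1)** If $\Delta,\Delta'\in\mathcal D$ and $\Delta\le\Delta'$ on a recurrent set, then they agree on it.

**(F2)** A recurrent set on which some $\Delta\in\mathcal D$ vanishes is contained in $E_0$.

**(F3)** Let $x_1,\dots,x_m\in\mathcal X$ be the normalized restrictions of $x^*$ to the phases. The map $z\mapsto(\langle r_z,x_j\rangle)_j$ from $Z$ to $\mathbb R^m/\mathbb R\mathbf 1$ is onto.

Otherwise some $y=\sum_j\alpha_jx_j\neq0$ with $\sum_j\alpha_j=0$ satisfies $\langle r_z,y\rangle=0$ for all $z\in Z$. Also $\langle r_*,y\rangle=0$, because $\langle r_*,x_j\rangle=g_*$ for every $j$. Since $Z$ and $(w^*,u^*)$ span $\mathbb R^{\mathcal I}$, we get $\langle r^{(i)},y\rangle=0$ for all $i\in\mathcal I$. Then $x^*+\eta y$ is optimal for small $\eta$, contradicting uniqueness.

**(F4)** If $z\in Z$ and $r_z=g+h-Th$ on $E_0$ for some $g$ and $h$, then $z=0$.

Indeed, add a small multiple of $(z,g,h)$ to a strictly complementary dual solution. The result is feasible and complementary to $x^*$, hence optimal. Uniqueness of the weights gives $z=0$.

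**Lemma A.1.** *Let $\Gamma=1+\|u\|_1+\beta\log|\mathcal A|$. For all large $H$:*

*(a) $J^*=J^*_\infty+O(1/H)$, $\ \|u\|_1=O(1+\beta)$, $\ 0\le v\le\Gamma H$, and $\operatorname{osc}v\le D\Gamma$.*

*(b) $\|d-x^*\|_1=O(\mathrm{sh}(d)+1/H)$ and $\mathbb E\|\hat d-x^*\|_1=O(\mathrm{Sh}(\pi_\beta)+H^{-1/2})$.*

*(c) Under (3), $d\to x^*$, $(u,w)\to(u^*,w^*)$, and $\Delta_\beta$ is bounded with all limit points in $\mathcal D$. Eventually the weights have support $\mathcal I$, all other indices are slack, and $\mathrm{sh}(d)=O(d(E_0^c)+1/H)$.*

*Proof.* (a) Given $x\in\mathcal X$, travel to a state drawn from $x$ and then follow the policy induced by $x$. The resulting occupancy is within $2D/H$ of $x$ in $\ell_1$. So the discounted constraints have a strict margin $\nu>0$ independent of large $H$. Mixing $x^*$ with an $O(1/H)$ share of a strictly feasible point gives $J^*\ge J^*_\infty-O(1/H)$.

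For a fixed $\Delta\in\mathcal D$, every occupancy $d'$ satisfies
$$\langle r_*,d'\rangle-\langle u^*,C\rangle=J^*_\infty-\langle\Delta,d'\rangle+O(1/H), \tag{5}$$
because $d'$ violates invariance by $O(1/H)$. For feasible $d'$, the left side is at least $\min_k\langle r^{(k)},d'\rangle$. Hence $J^*\le J^*_\infty+O(1/H)$.

Next, $\nu\|u\|_1\le\mathcal L(u,w)\le\mathcal L(0,w)\le1+\beta\log|\mathcal A|$. Equation (1) gives $0\le v\le\Gamma H$ and $v\ge\gamma Tv\ge Tv-\Gamma$. Summing the last inequality along a travel policy gives $v(s)\ge v(s')-D\Gamma$ for all $s,s'$.

(b) Hoffman's theorem (1952) bounds the distance to the solution set of a feasible linear system by a constant times the violation. Apply it to the system describing the optima of (4), whose only solution is $x^*$, and use (a). The vector $d$ violates invariance by $O(1/H)$. For $\hat d$, the violation at $s'$ is
$$\frac1H\sum_t\gamma^t\big(\mathbf 1\{s_{t+1}=s'\}-T(s'|s_t,a_t)\big)+O(1/H),$$
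and the martingale term has second moment at most $1/H$.

(c) By (a), the quantities $u$, $w$, $v/H$, $v-\min v$ and $d$ are bounded. Along a convergent subsequence, $v/H$ tends to a constant, and the limits are feasible for (4) and its dual. Their objective values agree, since $\mathcal L(u,w)=\min_kJ_k+O(\beta)$ by (P1). They are therefore optimal, which proves the convergence claims.

Indices in $\mathcal I$ eventually have positive weight, and the others are eventually slack. By (P1), the left side of (5) at $d'=d$ then equals $\min_kJ_k$. This gives the last claim. ∎

## Appendix B: Proof of the Zero-Temperature Limit

We prove Proposition 3.1 and Theorem 3.2 together. Call $\Delta\in\mathcal D$ *balanced below $b$* if $\{e:\ell_\Delta(e)\le t\}$ is recurrent for all $0\le t<b$. We write $\wedge$ for minimum.

**Step 1: Uniqueness.** *If $\Delta$ and $\Delta'$ are balanced below $b$, then $\ell_\Delta\wedge b=\ell_{\Delta'}\wedge b$.*

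The level of a state outside $\mathcal S_0$ is the least level of a pair leading to it, so it suffices to treat pairs. Suppose the claim fails. Let $t<b$ be the least value of $\ell_\Delta(e)\wedge\ell_{\Delta'}(e)$ over pairs where the two levels differ, say $\ell_\Delta(e_0)=t<\ell_{\Delta'}(e_0)$. Then $\ell_\Delta\wedge t=\ell_{\Delta'}\wedge t$ on pairs and on states.

Take $e=(s,a)$ with $\ell_\Delta(e)\le t$. If $\ell_\Delta(s)<t$, then $\ell_{\Delta'}(s)=\ell_\Delta(s)$ and $\ell_{\Delta'}(e)\ge\ell_\Delta(e)$, so $\Delta'(e)\ge\Delta(e)$. If $\ell_\Delta(s)=t$, then $\Delta(e)=0\le\Delta'(e)$. By (F1), $\Delta=\Delta'$ on $\{\ell_\Delta\le t\}$. A cheapest $\Delta$-path ending with $e_0$ lies in this set, so $\ell_{\Delta'}(e_0)\le t$. This is a contradiction.

**Step 2: Conservation of flow.** Assume (3). Pass to a subsequence along which $\Delta_\beta\to\Delta\in\mathcal D$ and along which $-\beta\log d$ and $Hd$ converge in $[0,\infty]$, on states and on pairs. Put
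$$\rho=\lim(-\beta\log d),\qquad F=\{e:Hd(e)\to\infty\},\qquad F_t=\{e\in F:\rho(e)\le t\}.$$
We have $\rho(s,a)=\rho(s)+\Delta(s,a)$ and $\rho=0$ on $\mathcal S_0$. The flow equation
$$d(s')=\mu_0(s')/H+\gamma\sum_ed(e)T(s'|e) \tag{6}$$
gives $\rho(s')\le\rho(e)$ for every arc. Hence $\rho\le\ell_\Delta<\infty$. Also $E_0\subseteq F$ and $\{\rho<b\}\subseteq F\subseteq\{\rho\le b\}$.

Each $F_t$ is recurrent. To see this, suppose an arc $s\to s'$ of $e\in F_t$ lies on no cycle of $F_t$. Let $U$ be the set of states reachable from $s'$ through $F_t$, so that $s\notin U$. By (6), the flow into $U$ exceeds the flow out of $U$ by at most $O(1/H)$. The inflow is at least $c\,d(e)$. The outflow uses only pairs $e'\notin F_t$, and both $d(e')$ and $1/H$ are $o(d(e))$. This is impossible.

**Step 3: Exponents are path costs.** *Every $s\in\mathcal S(F)$ is reached from $\mathcal S_0$ by a path in $F$ of $\Delta$-cost at most $\rho(s)$.*

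We use induction on the finitely many values $t=\rho(s)$. Some action has $d(s,a)\ge d(s)/|\mathcal A|$ infinitely often, so $s\in\mathcal S(F_t)$. The class of $s$ in $F_t$ contains a state that lies in $\mathcal S_0$ or has $\rho<t$. Otherwise $\Delta$ would vanish on that class, contradicting (F2).

Take a path in $F_t$ from such a state to $s$, and let $s_1$ be the last such state on it. By induction, $s_1$ is reached at cost at most $\rho(s_1)$. The next pair $e$ raises the cost to at most $\rho(e)\le t$. All later pairs start at states with $\rho=t$, so they have zero gap. This proves the claim.

It follows that $\rho=\ell_\Delta$ on $F$, that $\rho\wedge b=\ell_\Delta\wedge b$ everywhere, and that $\Delta$ is balanced below $b$.

**Step 4: Conclusion.** Taking $H=e^{1/\beta^2}$, so that $b=\infty$, produces a balanced gap function. Step 1 shows that it is unique, because $\Delta(s,a)=\ell_\Delta(s,a)-\ell_\Delta(s)$. This proves Proposition 3.1, and it proves $\Delta_\beta\to\Delta^*$ whenever $b=\infty$. By (F2), $\{\ell=0\}=E_0$.

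For general $b$, Step 1 gives $\rho\wedge b=\ell\wedge b$ along every subsequence as above. This proves the first two cases of Theorem 3.2.

For the third case, let $e=(s,a)\in F$, so $\rho(e)\le b$. If $\rho(s)<b$, then $\ell(s)=\rho(s)$ and $\ell(e)\ge\rho(e)$, so $\Delta^*(e)\ge\Delta(e)$. If $\rho(s)=b$, then $\Delta(e)=0$. By (F1), $\Delta^*=\Delta$ on $F$. Step 3 now gives $\ell\le\rho\le b$ on $F$. So $Hd(e)$ cannot diverge along any subsequence when $\ell(e)>b$. ∎

**The bound $B_1\le Dg_*$.** Write $\Delta^*=g_*+h-Th-r_*$ and let $o$ maximize $h$. Travel to $o$ has expected $\Delta^*$-cost at most $Dg_*$ from every state. So each phase has a path to $o$ inside $E_{Dg_*}$. Classes are closed, and therefore all phases lie in one class of this set.

## Appendix C: Proof of the Hessian Spectrum

### C.1 A Dirichlet form

This subsection applies to any stationary policy. Let $P$ be its state transition matrix, and put $\tilde P(s,s')=\gamma P(s,s')+\mu_0(s')/H$. By (6), $d$ is stationary for $\tilde P$. With $\langle f,f'\rangle_d=\sum_sd(s)f(s)f'(s)$, define
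$$\mathcal E(f)=\langle f,(I-\tilde P)f\rangle_d=\tfrac12\sum_{s,s'}d(s)\tilde P(s,s')\,(f(s')-f(s))^2 .$$
Fix $z\in\mathbb R^{K+L}$ with $\|z\|_1=1$. Let $q=r_z-\langle r_z,d\rangle$, let $q^\pi$ be its average over actions, and let $V=(I-\gamma P)^{-1}q^\pi$. Then $|q|\le1$, $|V|\le H$ and $\langle\mu_0,V\rangle=0$. Therefore
$$(I-\tilde P)V=q^\pi,\qquad\mathcal E(V)=\langle V,q^\pi\rangle_d,\qquad|PV-V|\le2. \tag{7}$$

Let $\mathbb E_d$ denote expectation over $(s,a)\sim d$ and $s'\sim T(\cdot|s,a)$. Then
$$\mathcal E(V)\ge\tfrac14\,\mathbb E_d(V(s')-V(s))^2+\tfrac1{2H}\langle\mu_0,V^2\rangle .$$
The temporal difference $\delta=q(s,a)+\gamma V(s')-V(s)$ is within 2 of $V(s')-V(s)$, and $A_z(s,a)=\mathbb E[\delta\mid s,a]$. Moreover, $H\langle q,\hat d\rangle=V(s_0)+\sum_t\gamma^t\delta_t$ is a sum of orthogonal terms. Its variance is therefore at most $\langle\mu_0,V^2\rangle+H\,\mathbb E_d\delta^2$. Writing $\mathcal Q=\sum_ed(e)A_z(e)^2$, we obtain
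$$\mathcal Q\le8(1+\mathcal E(V)),\qquad\operatorname{Var}\langle r_z,\hat d\rangle\le8(1+\mathcal E(V))/H. \tag{8}$$

Finally, the circulation $d(s)\tilde P(s,s')$ is a nonnegative combination of simple cycles. On a cycle $(s_i)$, the sum $\sum_if(s_i)(V(s_i)-V(s_{i+1}))$ is unchanged when $f$ is replaced by $f-f(s_1)$. Cauchy–Schwarz on each cycle, and then over cycles, gives
$$|\langle f,q^\pi\rangle_d|\le2|\mathcal S|\sqrt{\mathcal E(f)\,\mathcal E(V)}\qquad\text{for every }f. \tag{9}$$

### C.2 Proof of Theorem 3.3

Put $\varepsilon=e^{-1/\beta}$. Write $X\lesssim Y$ for $X\le e^{o(1/\beta)}Y$, uniformly in $z$. It suffices to argue along subsequences with $\Delta_\beta\to\Delta$. By (2), we must find the exponents of the eigenvalues of $\mathcal Q$ on $Z$.

Every state has an action with $\Delta=0$. Choose one at each state. By (F2), the recurrent classes of this deterministic policy lie in $\mathcal S_0$. So each state has a *descent path* to $\mathcal S_0$, of length less than $|\mathcal S|$, on which every action has probability $\gtrsim1$ under $\pi_\beta$. In particular, $\pi_\beta$ reaches $\mathcal S_0$ from every state in expected time $\lesssim1$.

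**Upper bounds.** Let $t=B_j$ and choose a root in each class of $E_t$. From a state $s$, follow its descent path and then a simple path in $E_t$ to a root $\phi(s)$. By (6) and Theorem 3.2, each arc on the way carries flow $\gtrsim d(s)\varepsilon^t$. Cauchy–Schwarz gives
$$\sum_sd(s)\big(V(s)-V(\phi(s))\big)^2\lesssim\varepsilon^{-t}\mathcal E(V).$$
Require that $\sum_{s:\phi(s)=o}d(s)q^\pi(s)=0$ for each root $o$. There are at most $j$ roots and these sums add to zero, so this imposes at most $j-1$ linear conditions on $z$. For such $z$, (7) gives
$$\mathcal E(V)=\langle V-V\circ\phi,q^\pi\rangle_d\lesssim\sqrt{\varepsilon^{-t}\mathcal E(V)},\qquad\text{so}\qquad\mathcal E(V)\lesssim\varepsilon^{-B_j}. \tag{10}$$
By (8) and the Courant–Fischer theorem, $\lambda_j\lesssim\varepsilon^{-B_j}$. For $j=1$, (10) holds for every $z\in\mathbb R^{K+L}$ with $\|z\|_1=1$.

**Comparison of the two forms.** The form $\mathcal E$ includes the randomness of the environment, whereas $\mathcal Q$ includes only that of the actions. We show that nevertheless
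$$\mathcal E(V)\lesssim1+\mathcal Q. \tag{11}$$
For $t\le B_1$ let $M_t=\max_{e\in E_t}(2+|A_z(e)|)$. Theorem 3.2 gives $M_t^2\lesssim\varepsilon^{-t}(1+\mathcal Q)$, and $|TV-V|\le M_t$ on $E_t$.

The policy that is uniform on the actions of $E_t$ moves between any two states of a class in expected time $O(1)$. By optional stopping, $V$ varies by $O(M_t)$ on each class of $E_t$. In particular, it varies by $O(M_{B_1})$ on $\mathcal S_0$. Optional stopping under $\pi_\beta$ at the hitting time of $\mathcal S_0$, with (7), then gives $\operatorname{osc}V\lesssim M_{B_1}$.

A pair of level $t\le B_1$ thus contributes $\lesssim\varepsilon^tM_t^2$ to $\mathcal E(V)$. Since $b>B_1$, the other pairs and the restart terms $\mu_0/H$ contribute $\lesssim\varepsilon^{B_1}M_{B_1}^2$. This proves (11). With (8) and (10), we also get $\|V\|_\infty\le\operatorname{osc}V\lesssim\varepsilon^{-B_1}$, so $\|V\|_\infty/H\to0$.

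**Lower bounds for $j<m$.** The set $\{\ell<B_j\}$ has classes $U_1,\dots,U_N$ with $N\ge j+1$. Since $d\to x^*$, the linear maps $z\mapsto(\langle\mathbf 1_{U_i},q^\pi\rangle_d)_{i\le N}$ converge. By (F3), their limit has rank $N-1$ on $Z$. So on a fixed subspace of dimension $N-1\ge j$, eventually $\max_i|\langle\mathbf 1_{U_i},q^\pi\rangle_d|\ge c$ whenever $\|z\|_1=1$.

The number $\mathcal E(\mathbf 1_{U_i})$ is the $\tilde P$-flow out of $U_i$. It is at most $d(\{\ell\ge B_j\})+1/H\lesssim\varepsilon^{B_j}$. By (9) and (11), $\mathcal Q\gtrsim\varepsilon^{-B_j}$ on that subspace. Hence $\lambda_j\gtrsim\varepsilon^{-B_j}$.

**Lower bounds for $j\ge m$.** We have $A_z=r_z-\langle r_z,d\rangle+TV-V+o(1)$. By (F4) and compactness, for unit $z\in Z$ the restriction of $r_z$ to $E_0$ has distance at least $c$ from the subspace $\{g+h-Th\}$. Since $d\ge c$ on $E_0$, the form $\mathcal Q$ is bounded below by a positive constant. Hence $\lambda_j\gtrsim1$. ∎

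## Appendix D: Proofs for the Algorithm and Convergence Analysis

*Proof of Proposition 3.4.* Suppose inductively that $E$ is a sublevel set of $\ell$, that $\bar\Delta=\Delta^*$ on $E$, and that $\bar\ell=\ell$ on $\mathcal S(E)$. Let $t'$ be the next level. Then $(t',\Delta^*)$ is feasible in step 2.

Let $(t,\Delta)$ be feasible with $t\ge t'$. We claim that $\Delta\ge\Delta^*$ on $E_{t'}$. On $E$ the two agree. On $E_{t'}\cap\partial E$ we have $\Delta\ge t-\ell(s)\ge t'-\ell(s)=\Delta^*$. Every other pair of $E_{t'}$ starts at a state of level $t'$, so it has $\Delta^*=0$.

By (F1), $\Delta=\Delta^*$ on $E_{t'}$. A cheapest path ending with a pair of level $t'$ first leaves $E$ through a pair of $E_{t'}\cap\partial E$. This forces $t=t'$, and it follows that $E_{t'}\subseteq F$.

Let $E'$ be the largest recurrent subset of $F$, so $E_{t'}\subseteq E'$. On $F$ we have $\Delta\le\Delta^*$, so (F1) gives equality on $E'$. Hence the pairs of $E'\cap\partial E$ have level $t'$. By (F2), every class of $E'$ meets $\mathcal S(E)$. Every other new pair is therefore reached from a pair of $E'\cap\partial E$ through pairs of zero gap, and it has zero gap itself. Thus $E'=E_{t'}$, and the induction continues. ∎

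*Proof of Corollary 3.5.* By Lemma A.1(c), the indices in $\mathcal I$ have positive weight and all others are slack. So near the minimizer, projected gradient descent with step $\eta$ preserves the optimal face. Its Jacobian there is $I-\eta\nabla^2\mathcal L|_Z$. The spectral radius is at most one exactly when $\eta\le2/\lambda_1$, and its minimum over $\eta$ is $1-2\lambda_p/(\lambda_1+\lambda_p)$. Now apply Theorem 3.3. ∎

## Appendix E: Proof of the Critical Temperature

We use the following inequality of Burkholder (1973, Theorem 3.1). If $(Y_j)$ is a martingale and $S^2=\sum_j(Y_{j+1}-Y_j)^2$, then $a\Pr(S\ge a)\le3\sup_j\mathbb E|Y_j|$ for all $a>0$.

**Lemma E.1.** *Let $m\ge2$ and $E=\{\ell<B_1\}$. Under (3), eventually $\mathrm{Sh}(\pi_\beta)\ge c\,(1+Hd(E^c))^{-1/2}$.*

*Proof.* Put $N_0=1+Hd(E^c)$, which is $o(H)$ because $d\to x^*$. By Lemma A.1(b), it suffices to show that $\sigma:=\mathbb E\|\hat d-x^*\|_1\ge c/\sqrt{N_0}$. Let $\xi=\min_{s\in\mathcal S_0}x^*(s)$. We may assume $\sigma\le\xi/8$.

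With probability at least $\frac12$, we have $\hat d(s)\ge3\xi/4$ for every $s\in\mathcal S_0$. Let $t_0=\lceil H\log(4/\xi)\rceil$, so that the times $t\ge t_0$ have total weight at most $\xi/4$. The expected number of pairs outside $E$ used before $t_0$ is at most $\gamma^{-t_0}Hd(E^c)=O(N_0)$. So there is an integer $N=O(N_0)$ that bounds this number with probability at least $\frac34$.

Both events hold with probability at least $\frac14$. Choose $o\in\mathcal S_0$ such that, with probability at least $1/(4|\mathcal S|)$, both hold and $o$ is the first state of $\mathcal S_0$ visited. Call this event $\Omega$. Fix $o'\in\mathcal S_0$ in another class of $E$.

Let $\tau_1<\tau_2<\cdots$ be the visit times of $o$, with $\tau_j=\infty$ if there is no $j$-th visit. The excursion $[\tau_j,\tau_{j+1})$ has weight $W_j=\gamma^{\tau_j}-\gamma^{\tau_{j+1}}$. An excursion that visits $o'$ before $t_0$ must use a pair outside $E$ before $t_0$. So on $\Omega$ there are at most $N$ such excursions, and their total weight is at least $\xi/2$.

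Let $Y_j$ be the conditional expectation of $\hat d(o)-x^*(o)$ given the trajectory up to the state at time $\tau_j$. This is a martingale with $\mathbb E|Y_j|\le\sigma$. Let $\kappa$ be the mean of $\hat d(o)$ for an episode started at $o$, so that $\kappa\ge d(o)\ge\xi/2$. The Markov property gives
$$Y_{j+1}-Y_j=\gamma^{\tau_j}/H-\kappa W_j,$$
also when $\tau_{j+1}=\infty$. Sum over the selected excursions and apply Cauchy–Schwarz. On $\Omega$, eventually
$$S\ge\frac{\xi^2/4-N/H}{\sqrt N}\ge\frac{\xi^2}{8\sqrt N}.$$
Burkholder's inequality yields $\sigma\ge\xi^2/(96|\mathcal S|\sqrt N)$. ∎

*Proof of Theorem 3.6.* If $b<B_1$, then $Hd(E^c)=O(1)$ by Theorem 3.2. Part 1 follows from Lemma E.1 and (P1).

Let $B_1<b<\infty$, with $m$ arbitrary. Then $e^{-1/\beta}=H^{-1/b+o(1)}$. Lemma A.1(c), Theorem 3.2, (8) and (10) give
$$\mathrm{Sh}(\pi_\beta)\le\mathrm{sh}(d)+\sum_i\sqrt{\operatorname{Var}\langle r^{(i)},\hat d\rangle}\le H^{-G/b+o(1)}+H^{-(1-B_1/b)/2+o(1)}.$$
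This proves the upper bounds. At $b=B_1$, the upper bound is just $\mathrm{Sh}\le1$.

Now let $m\ge2$ and $B_1\le b<\infty$. Theorem 3.2 gives $d(E^c)\le H^{-B_1/b+o(1)}$, so Lemma E.1 gives $\mathrm{Sh}(\pi_\beta)\ge H^{-(1-B_1/b)/2+o(1)}$. Whenever $G<b\le\infty$, Lemma A.1(b) and Theorem 3.2 also give
$$\mathrm{Sh}(\pi_\beta)\ge\mathrm{sh}(d)\ge c\,d(E_0^c)-1/H=e^{-(G+o(1))/\beta}. \tag{12}$$
If $G=b$, then $b=B_1$ and the first lower bound suffices. This proves part 2.

For part 3, $\theta$ is maximized at $b=B_1+2G$, with value $G/(B_1+2G)$. Take any sequence of temperatures with $H\to\infty$. Along a subsequence, either (3) holds or $\beta$ is bounded below. Parts 1 and 2 cover finite $b$, and (12) gives $\mathrm{Sh}\ge H^{-o(1)}$ when $b=\infty$.

Suppose finally that $\beta$ is bounded below. Then $\Delta_\beta/\beta\le(D+1)\Gamma/\beta$ is bounded by Lemma A.1(a). All action probabilities, and hence all $d(e)$, stay away from zero. Since $E_0\ne\mathcal S\times\mathcal A$, Lemma A.1(b) shows that $\mathrm{sh}(d)$ stays away from zero. ∎

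## Appendix F: Proof of the Worst-Case Rate

Here implied constants depend only on $K$, $n$ and $D$.

**Upper bound.** Put $\Gamma=1+\beta\log n$ and $\Lambda=D\Gamma/\beta$. Let $o$ maximize $v$, and let $\tau$ be its hitting time. By (1), $\Delta_\beta\le v-Tv+\Gamma$. So under the travel policy to $o$, from any start, $\mathbb E\sum_{t<\tau}\Delta_\beta(s_t,a_t)\le D\Gamma$.

Keep only the trajectories on which $\pi_\beta$ follows the travel policy, and apply Jensen's inequality:
$$\mathbb E^{\pi_\beta}e^{-\tau/D}\ge\mathbb E^{\mathrm{travel}}\exp\Big(-\frac\tau D-\frac1\beta\sum_{t<\tau}\Delta_\beta(s_t,a_t)\Big)\ge e^{-1-\Lambda}.$$
Hence $\pi_\beta$ reaches $o$ within $\lceil D(\Lambda+2)\rceil$ steps with probability at least $e^{-1-\Lambda}-e^{-2-\Lambda}\ge e^{-\Lambda}/5$. Its expected hitting time is therefore at most $\Theta=5D(\Lambda+3)e^\Lambda$ from every state.

By (7) and optional stopping, $|V-V(o)|\le2\Theta$. Thus $\mathcal E(V)=\langle V-V(o),q^\pi\rangle_d\le2\Theta$. By (P1) and (8),
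$$\mathrm{Sh}(\pi_\beta)\le\beta\log n+\sqrt{8K(1+2\Theta)/H}.$$
Choose $\beta$ so that $\Lambda=\log H-4\log\log H$. Then $\beta=(1+o(1))D/\log H$, and the second term is $O((\log H)^{-3/2})$.

**Lower bound.** We use two objectives, duplicating one of them if $K>2$. Fix $0<\eta<\frac12$, let $x$ attain $c_n$, and put $\beta_0=(1-2\eta)D/\log H$ and $\delta=x\beta_0$. The states form a path $0,\dots,D$ with deterministic transitions, and $\mu_0$ is uniform on its two ends.

- Each end has one *good* self-loop. It pays $(1,1-\eta)$ at $0$ and $(1-\eta,1)$ at $D$.
- Each end also has $n-2$ self-loops that pay $\delta$ less to both objectives, and one move inward.
- Each inner state has a move in each direction and $n-2$ self-loops.
- All moves and all inner loops pay zero.

Then $J^*=1-\eta/2$. We consider the two ranges of $\beta$.

Suppose $\beta\ge\beta_0$. By (1), a good loop is chosen with probability at most $1/(1+(n-2)e^{-x})$. For large $H$, every other pair has mean reward at most $J^*-\delta$. Hence
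$$\mathrm{Sh}(\pi_\beta)\ge J^*-\frac{J_1+J_2}2\ge\frac{\delta(n-2)}{e^x+n-2}=c_n\beta_0 .$$

Suppose $\beta<\beta_0$. For large $H$ we have $v/H\ge\gamma^D(1-\eta)\ge g_0:=1-3\eta/2$ everywhere. Let $s$ be an end with the larger value of $v$. Along any crossing from $s$ to the other end by $j$ zero-reward pairs,
$$\sum_{t<j}\Delta_\beta(s_t,a_t)=v(s)-v(s_j)+\frac1H\sum_{t=1}^jv(s_t)\ge jg_0 .$$
The probability that a crossing starts at a given time is therefore at most
$$\sum_{j\ge D}\big(ne^{-g_0/\beta_0}\big)^j\le2n^DH^{-g_0/(1-2\eta)}=o\Big(\frac1{H\log H}\Big).$$
With probability at least $\frac12-o(1)$, the episode starts at $s$ and avoids the other end for $H\log H$ steps. One objective then receives at most $1-\eta+O(1/H)$. So $\mathrm{Sh}(\pi_\beta)\ge\eta/4-o(1)$, uniformly in $\beta<\beta_0$.

Thus $W(H)\ge c_n\beta_0$ for large $H$, and we let $\eta\to0$. Finally, taking $x=\log n-\log\log n$ shows $c_n\ge(1-o(1))\log n$, and the two bounds on $W(H)$ imply $c_n\le\log n$. ∎

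## Appendix G: Limitations and Future Work

First, the instance-wise results give exponents and not prefactors. They require a finite communicating MOMDP and a generic reward. Unichain MOMDPs have a single phase, so no barrier appears in them.

Second, Theorem 3.3 requires $b>B_1$. Below that temperature the initial distribution affects the curvature, and we do not determine the spectrum there.

Third, our lower bounds concern the exact entropy-regularized optimum. They do not apply to policies with memory, to weights that change within an episode, or to other regularizers. We also leave open whether the barriers can be estimated from trajectories without waiting for the rare transitions they describe.
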